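# Convergence of alternating algorithms with general optimizers: two objectives versus three

Claude

*Autonomous unpublished manuscript*

**Abstract.** An alternating algorithm works on one objective at a time, and the number of steps spent on each objective selects the trade-off. With gradient steps, it is known to minimize a weighted sum. We determine what happens with more general optimizers and find that the answer changes between two objectives and three. For two objectives, Adam with fixed momentum parameters converges exactly to the minimizer of a weighted sum whose weights do not depend on the problem, provided its gradient errors and damping vanish. The rate is $\mathcal O(1/T)$ under strong convexity, a rate holds also in the non-convex case, and varying the effort traces the whole Pareto front of a strongly convex problem. For three or more objectives and any order of the steps, Adam can converge to a strictly dominated point. We also characterize the black-box solvers with fading memory and monotone response that can be alternated. Their responses must be matched and homogeneous for two objectives, and linear for three or more. The characterization follows from a sharp rigidity estimate for arbitrary local methods at a fixed condition number, with a constant independent of the dimension and of the number of objectives.

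## 1 Introduction

We consider the multi-objective problem
$$\min\ F(x)=(f^1(x),\dots,f^m(x))^\top,\qquad x\in\mathbb R^d,$$
with differentiable objectives. A point $y$ dominates $x$ if $F(y)\le F(x)$ and $F(y)\ne F(x)$, and it does so strictly if it is better in every objective. The non-dominated points form the Pareto set, whose image is the Pareto front. For $w$ in the unit simplex $\Delta_m$, let $S(x,w)=\sum_i w_if^i(x)$. When the objectives are strongly convex, the Pareto set consists of the minimizers of these weighted sums.

Liu and Vicente [12] showed that repeating $n_1$ stochastic gradient steps on $f^1$ and $n_2$ on $f^2$ minimizes $n_1f^1+n_2f^2$. They proposed this *scalarization by optimization effort* for situations in which one cannot work with a weighted sum, for instance because each objective comes with its own code or its own kind of descent step. Their theorems, however, concern gradient and subgradient steps, which can always be combined directly. This paper addresses the question left by their motivation: for which optimizers does the effort select a Pareto point?

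### 1.1 A short overview of related results

Alternating gradient steps is a form of the incremental method [13]. Tran and Vicente [18] extended the rates of [12] to any number of objectives, to block coordinate steps, and to non-convex functions. In these works the step is linear in the gradient. The reweighting caused by unequal numbers of steps is also known in federated learning [19].

Adam [10] is not linear in the gradient. With fixed momentum parameters it can fail to minimize the sum of the functions that it visits [7, 15]. For finite sums, Zhang et al. [20] prove convergence to a neighborhood of the stationary points when the second-moment parameter is large enough. Dereich and Jentzen [6] introduced a vector field whose zeros describe the limits of Adam. For two-point quadratic problems, Adam finds the minimizer only if the data are symmetric [5]. A mismatch between Adam and time-varying multi-objective weights is studied in [11].

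For methods that aggregate the gradients of all objectives, general sufficient conditions for Pareto stationarity are given in [8], and desirable properties of aggregators are discussed in [14]. Our necessary conditions are closer in spirit to the theorem of Roberts [16], by which implementable social choice rules maximize an affine function of the utilities.

### 1.2 Contribution of this paper

We first let the objectives share one instance of Adam. For two objectives, we show that its bias is only a change of weights, and that the change is the same for all coordinates and all problems. This gives exact convergence, with the rates of [12, 18], without requiring the second-moment parameter to be close to one (Theorem 3.1). The new weights are a continuous function of the effort and cover the whole range (Corollary 3.1). For three or more objectives, no order of the steps ensures even a weakly Pareto optimal limit (Theorem 3.2).

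We then ask whether other methods could select Pareto points in a different way. Consider any method that uses local information but no absolute function values or positions. It may have memory, be randomized, or use higher derivatives. If its outcome does not depend on the start for problems of condition number $\kappa$, then it solves a fixed weighted-sum problem up to a relative residual $\mathcal O(\kappa^{-1/2})$, and this order is sharp (Theorem 3.3). From this estimate we obtain necessary and sufficient conditions for alternating separate black-box solvers (Theorem 3.4).

Two published results are used in the proofs: smooth strongly convex interpolation [17] and the Kalton–Roberts theorem [9]. The idea of comparing Adam with its response to frozen gradients comes from [6]; see [1] for cyclic orders. The monotonicity argument for two solvers is related to the analysis of clipping under symmetric noise [4].

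## 2 Alternating algorithms with general optimizers

An *order* is a word $(i_1,\dots,i_n)$, extended periodically, in which each $i\in\{1,\dots,m\}$ occurs $n_i\ge1$ times. Step sizes $\alpha_t>0$ are called *diminishing* if $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. Norms without a subscript are Euclidean.

> **Algorithm 1** Alternating algorithm with general optimizers
>
> **Input:** a point $x_0$, an order, and step sizes $\{\alpha_t\}$.
>
> For $t=0,1,\dots$, set $y_{0,t}=x_t$ and do the following for $r=1,\dots,n$.
> 1. Obtain $g_{r,t}=\nabla f^{i_r}(y_{r-1,t})+\xi_{r,t}$.
> 2. Pass $g_{r,t}$ to the optimizer in charge of $f^{i_r}$, which updates its state and returns $u_{r,t}$.
> 3. Set $y_{r,t}=y_{r-1,t}-\alpha_tu_{r,t}$.
>
> Then set $x_{t+1}=y_{n,t}$.

The errors $\xi_{r,t}$ may be random and need not be unbiased. The choice $u_{r,t}=g_{r,t}$ gives the unconstrained version of the method in [12].

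In *shared Adam*, one state $(M,V)$, initially zero, serves all objectives. On receiving $g$, the optimizer computes componentwise
$$M\leftarrow\beta_1M+(1-\beta_1)g,\qquad V\leftarrow\beta_2V+(1-\beta_2)g^2,\qquad u=\frac{M}{\sqrt V+\varepsilon_t}.\tag{1}$$
Here $0\le\beta_1<\sqrt{\beta_2}<1$ are fixed, $\varepsilon_t\ge0$, and $0/0=0$. We omit the bias-correction factors. The case $\beta_1=0$ is RMSprop. The perturbations of iteration $t$ are measured by
$$\sigma_t=d\,\varepsilon_t+\max_r\|\xi_{r,t}\|_1 .$$
Separate solvers, each with a private state, are considered in Section 3.4.

## 3 Convergence analysis

We begin with shared Adam, first for two objectives and then for more. We then prove the estimate for general methods and apply it to separate solvers.

### 3.1 The case of Adam with two objectives

Suppose that one coordinate of (1) receives the periodic input $z\in\mathbb R^n$. Its periodic state and the sum of its undamped outputs over one period are
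$$\bar M_r(z)=(1-\beta_1)\sum_{l\ge0}\beta_1^lz_{r-l},\qquad \bar V_r(z)=(1-\beta_2)\sum_{l\ge0}\beta_2^lz_{r-l}^2,\qquad \Psi(z)=\sum_{r=1}^n\frac{\bar M_r(z)}{\sqrt{\bar V_r(z)}}.$$
Each $\bar M_r$ is linear and each $\sqrt{\bar V_r}$ is a norm. The function $\Psi$ is odd, invariant under positive scaling, and real analytic away from zero. It is positive at every nonzero vector with nonnegative entries.

**Proposition 3.1.** *Let $z^+,z^-\ge0$ be nonzero vectors with disjoint supports. Then $\tau\mapsto\Psi(z^+-\tau z^-)$ has a negative derivative and exactly one zero on $(0,\infty)$.*

**Proof.** Write $M^\pm=\bar M_r(z^\pm)\ge0$ and $V^\pm=\bar V_r(z^\pm)>0$. The derivative of the $r$-th term is
$$\frac{d}{d\tau}\,\frac{M^+-\tau M^-}{\sqrt{V^++\tau^2V^-}}=-\frac{M^-V^++\tau M^+V^-}{(V^++\tau^2V^-)^{3/2}}.\tag{2}$$
It is nonpositive for every $r$ and negative for some $r$. The limits of the function at $0$ and $\infty$ are $\Psi(z^+)>0$ and $-\Psi(z^-)<0$. $\square$

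Let $m=2$. For use in Section 3.2, we allow the gradient at step $r$ to be multiplied by a constant $c_r>0$. Algorithm 1 is the case $c_r=1$. Put $\psi(a,b)=\Psi(z)$, where $z_r=c_ra$ if $i_r=1$ and $z_r=c_rb$ if $i_r=2$. Define $\tau_*>0$, $\lambda_*$, and $S$ by
$$\psi(1,-\tau_*)=0,\qquad \lambda_*=\frac{\tau_*}{1+\tau_*},\qquad S=\lambda_*f^1+(1-\lambda_*)f^2.\tag{3}$$
The weight $\lambda_*$ does not depend on the objectives or on the dimension.

Let $s=\lambda_*a+(1-\lambda_*)b$. By Proposition 3.1 and oddness, $\psi$ and $s$ have the same sign on the curve $|a|+|b|=1$. They vanish at the same two points, where both have nonzero derivatives along the curve. Thus $\psi/s$ extends to a positive continuous function on the curve. Calling its minimum $\gamma>0$ and rescaling, we get
$$s\,\psi(a,b)\ \ge\ \gamma\,\frac{s^2}{|a|+|b|}\qquad\text{for all }(a,b)\ne0.\tag{4}$$

**Assumption 3.1 (Lipschitz continuous gradients).** For $i=1,2$ and all $x,y$, one has $\|\nabla f^i(x)-\nabla f^i(y)\|_1\le\hat L\|x-y\|_\infty$.

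**Assumption 3.2 (Lower bound and gradient growth).** The infimum $S_*$ of $S$ is finite, and there are $G>0$ and $\bar G\ge0$ such that
$$\|\nabla f^1(x)\|_1+\|\nabla f^2(x)\|_1\le G+\bar G\|\nabla S(x)\|_1\qquad\text{for all }x.$$

The growth condition holds for Lipschitz objectives. Assumption 3.2 also follows from Assumption 3.1 when $S$ is $\mu$-strongly convex with minimizer $x_*$, because then $\mu\|x-x_*\|\le\|\nabla S(x)\|$. In this subsection, $C$ denotes constants that depend only on $\beta_1$, $\beta_2$, the order, and the $c_r$.

**Theorem 3.1 (Convergence rates of shared Adam for two objectives).** *Let Assumptions 3.1–3.2 hold, with $S$ given by (3).*

*(a) Let $\alpha_t=1/\sqrt T$, $\mathbb E[\sigma_t]\le\sigma$, and $G_0=\|\nabla f^1(x_0)\|_1+\|\nabla f^2(x_0)\|_1$. Then*
$$\min_{t<T}\mathbb E\|\nabla S(x_t)\|_1\le\sqrt{GK}+\bar GK,\qquad K=C\Big(\frac{S(x_0)-S_*+\hat L}{\sqrt T}+\frac{G_0}{T}+\sigma\Big).$$

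*(b) Let $S$ be $\mu$-strongly convex. If the step sizes are diminishing and $\sigma_t\to0$, then $x_t$ converges to the minimizer of $S$, which is Pareto optimal. If $\alpha_t=\bar\alpha/(t+1)$ with $\bar\alpha\ge2G/(\gamma\mu)$ and $\sigma_t=\mathcal O(1/t)$, then*
$$S(x_T)-S_*=\mathcal O(1/T).$$

**Proof.** We bound the distance from the state to a periodic state, derive a descent inequality, and then sum it.

**Part I: Bound on the state error.** Let $B=(1-\beta_1)\big[(1-\beta_2)(1-\beta_1^2/\beta_2)\big]^{-1/2}$, so that $\beta_1^2B^2/\beta_2+(1-\beta_1)^2/(1-\beta_2)=B^2$. By the Cauchy–Schwarz inequality, (1) preserves the componentwise bound $|M|\le B\sqrt V$. Hence
$$\|u_{r,t}\|_\infty\le B,\qquad\|y_{r,t}-x_t\|_\infty\le nB\alpha_t.$$

Let $(M_{r,t},V_{r,t})$ be the state after $r$ steps of iteration $t$. Let $(\bar M_{r,t},\bar V_{r,t})$ be the periodic state, taken coordinate by coordinate, for the frozen inputs $\bar g_{r,t}=c_r\nabla f^{i_r}(x_t)$. It obeys (1) with these inputs and has the same value at $r=0$ and $r=n$. Define
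$$E_{r,t}=\|M_{r,t}-\bar M_{r,t}\|_1+\big\|\sqrt{V_{r,t}}-\sqrt{\bar V_{r,t}}\big\|_1,\qquad E_t=E_{0,t}.$$
In each coordinate, the updated $\sqrt V$ is the Euclidean norm of $(\sqrt{\beta_2V},\sqrt{1-\beta_2}\,g)$. The triangle inequality therefore gives
$$E_{r,t}\le\sqrt{\beta_2}\,E_{r-1,t}+2\|g_{r,t}-\bar g_{r,t}\|_1\le\sqrt{\beta_2}\,E_{r-1,t}+C(\hat L\alpha_t+\sigma_t).$$
Since $\bar M_r$ is linear and $\sqrt{\bar V_r}$ is a norm, moving the frozen point from $x_t$ to $x_{t+1}$ adds at most $C\hat L\alpha_t$ to the error. Thus
$$E_{t+1}\le\sqrt{\beta_2}\,E_t+C(\hat L\alpha_t+\sigma_t),\qquad E_0\le CG_0.\tag{5}$$

**Part II: Descent of the weighted sum.** Put $\bar u_{r,t}=\bar M_{r,t}/\sqrt{\bar V_{r,t}}$. Dropping indices, we have the componentwise identity
$$\sqrt{\bar V}\,(u-\bar u)=u\,\big(\sqrt{\bar V}-\sqrt V-\varepsilon_t\big)+M-\bar M,$$
which remains valid when a denominator is zero. Both objectives occur in the order, so $|\nabla S(x_t)|\le C\sqrt{\bar V_{r,t}}$ componentwise. It follows that
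$$\big|\nabla S(x_t)^\top(u_{r,t}-\bar u_{r,t})\big|\le C(E_t+\hat L\alpha_t+\sigma_t).$$

The $j$-th coordinate of $\sum_r\bar u_{r,t}$ is $\psi(\partial_jf^1(x_t),\partial_jf^2(x_t))$. We apply (4) to each coordinate and then use the Cauchy–Schwarz inequality:
$$\nabla S(x_t)^\top\sum_r\bar u_{r,t}\ \ge\ \frac{\gamma\|\nabla S(x_t)\|_1^2}{\|\nabla f^1(x_t)\|_1+\|\nabla f^2(x_t)\|_1}\ \ge\ \gamma\,\omega\big(\|\nabla S(x_t)\|_1\big).$$
Here $\omega(v)=v^2/(G+\bar Gv)$ is convex and increasing on $[0,\infty)$. The smoothness of $S$ now yields
$$S(x_{t+1})\le S(x_t)-\gamma\alpha_t\,\omega\big(\|\nabla S(x_t)\|_1\big)+C\alpha_t(E_t+\hat L\alpha_t+\sigma_t).\tag{6}$$

**Part III: Rates.** By (5), $\sum_{t<T}E_t\le CG_0+C\sum_{t<T}(\hat L\alpha_t+\sigma_t)$. In case (a), summing (6) and applying Jensen's inequality gives $\min_{t<T}\omega(\mathbb E\|\nabla S(x_t)\|_1)\le K$. The claim follows because $\omega(v)\le K$ implies $v\le\sqrt{GK}+\bar GK$.

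In case (b), let $D_t=S(x_t)-S_*$. We have $\|\nabla S(x_t)\|_1\ge\sqrt{2\mu D_t}$, and $E_t\to0$ by (5). Fix $a>0$. For large $t$, inequality (6) decreases $D_t$ by a fixed multiple of $\alpha_t$ when $D_t\ge a$, and gives $D_{t+1}\le2a$ otherwise. Hence $D_t\to0$.

For large $t$ we then have $\omega(\sqrt{2\mu D_t})\ge\mu D_t/G$. Under the last hypotheses, (5) gives $E_t=\mathcal O(1/t)$, and so
$$D_{t+1}\le\Big(1-\frac2{t+1}\Big)D_t+\mathcal O(t^{-2}).$$
Multiplying by $t(t+1)$ and summing completes the proof. $\square$

The weight $\lambda_*$ is generally different from the effort $\nu=n_1/n$. It can nevertheless be controlled by the effort. We call the order *evenly spread* if $i_r=1$ exactly when $\lfloor r\nu\rfloor>\lfloor(r-1)\nu\rfloor$.

**Corollary 3.1 (The effort traces the Pareto front).** *There is a continuous map $\Lambda$ from $(0,1)$ onto $(0,1)$, depending only on $\beta_1$ and $\beta_2$, such that $\lambda_*=\Lambda(n_1/n)$ for evenly spread orders with $c_r=1$. For two strongly convex objectives, the corresponding limits in Theorem 3.1(b) are dense in the Pareto set.*

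**Proof.** For real $\nu\in[0,1]$ and $\varphi\in[0,1)$, let $\chi_k=\lfloor k\nu+\varphi\rfloor-\lfloor(k-1)\nu+\varphi\rfloor$. Put $p_j=(1-\beta_j)\sum_{l\ge0}\beta_j^l\chi_{-l}$ for $j=1,2$, and
$$I(\nu,\tau)=\int_0^1\frac{p_1-\tau(1-p_1)}{\sqrt{p_2+\tau^2(1-p_2)}}\,d\varphi.$$
At a given $\nu$, every $\chi_k$ is continuous in $\nu$ for all but countably many $\varphi$. By dominated convergence, $I$ is continuous on $[0,1]\times(0,\infty)$.

For $0<\nu<1$ we have $0<p_2<1$ and $\int_0^1p_1\,d\varphi=\nu$. By (2) and monotone convergence, $I(\nu,\cdot)$ decreases strictly from positive to negative values. Its zero $\tau(\nu)$ is therefore continuous in $\nu$. Since $I(0,\cdot)=-1$ and $I(1,\cdot)=1$, this zero tends to $0$ as $\nu\to0$ and to $\infty$ as $\nu\to1$.

If $\nu=n_1/n$ is in lowest terms, the $n$ intervals $[k/n,(k+1)/n)$ of values of $\varphi$ produce the $n$ shifts of the order. Thus $nI(\nu,\tau)=\psi(1,-\tau)$. Repeating a word does not change $\tau_*$, so $\Lambda=\tau/(1+\tau)$ has the stated properties. Density follows from the continuity of the weighted-sum minimizer in the weight. $\square$

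### 3.2 The case of Adam with three or more objectives

For two objectives, the zero set of $\psi$ is a line, and so all coordinates come to rest under the same weights. For more objectives the zero set is a curved cone, whatever the order.

**Theorem 3.2 (Convergence to a dominated point).** *Let $m\ge3$, let $\beta_2$ be rational, and fix any order. There are strongly convex separable quadratics $f^1,\dots,f^m$ on $\mathbb R^m$ and a strictly dominated point to which shared Adam converges from every $x_0$, whenever the step sizes are diminishing and $\sigma_t\to0$.*

**Proof.** For $s\in\mathbb R^m$, write
$$\psi(s)=\Psi(s_{i_1},\dots,s_{i_n})=\sum_{r=1}^n\frac{\ell_r(s)}{\sqrt{k_r(s)}},\qquad k_r(s)=\sum_{i=1}^mq_{ri}s_i^2 .$$
Here $\ell_r$ is linear, $q_{ri}>0$, and $\sum_iq_{ri}=1$.

**Part I: The zero set is nowhere flat.** We show that $\psi$ cannot vanish on a nonempty relatively open subset of a hyperplane $H=\{s:w^\top s=0\}$. We may assume that the order is not a repetition of a shorter word, since repetition only multiplies $\psi$ by an integer. We have
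$$q_{ri}=\frac{1-\beta_2}{1-\beta_2^n}\sum_{l=0}^{n-1}\beta_2^l\,\mathbf 1[i_{r-l}=i].$$
A nonzero polynomial with coefficients in $\{-1,0,1\}$ has no rational root in $(0,1)$. Hence the $n$ vectors $(q_{ri})_i$ are distinct.

Suppose that $\psi$ vanishes on such a subset. Since $H\setminus\{0\}$ is connected and $\psi$ is analytic there, it vanishes on all of $H$. As $\psi$ is positive at each coordinate vector $\mathbf e_i$, no $w_i$ is zero.

The functions $s_1^2,\dots,s_m^2$ are linearly independent on $H$. Indeed, if $\sum_ia_is_i^2=0$ on $H$, then taking $s=\mathbf e_i/w_i-\mathbf e_j/w_j$ gives $a_i/w_i^2+a_j/w_j^2=0$ for all $i\ne j$. Since $m\ge3$, this forces $a=0$. The restrictions of the $k_r$ to $H$ are therefore pairwise non-proportional.

Fix $v\in H\setminus\{0\}$. For generic $v'\in H$, the vectors $v,v'$ are independent and the ratios $k_r(v')/k_r(v)$ are distinct. The quadratics $\tau\mapsto k_r(v'+\tau v)$ are then positive on $\mathbb R$ and pairwise non-proportional. Their complex roots are simple, and no two of them share a root.

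Continue the identity $\psi(v'+\tau v)=0$ analytically along a loop that encloses one root of the $r$-th quadratic and no other root. Only the $r$-th term changes sign, so $\ell_r(v'+\tau v)=0$ for all $\tau$. Thus $\ell_r(v)=0$ for every $r$. But $\ell_r(v)-\beta_1\ell_{r-1}(v)=(1-\beta_1)v_{i_r}$, and we obtain $v=0$, a contradiction.

**Part II: Construction of the problem.** By Proposition 3.1, for any $s_1,\dots,s_{m-1}>0$ there is exactly one $s_m<0$ with $\psi(s)=0$. If all these zeros lay in a hyperplane through the origin, they would form a relatively open subset of it. By Part I, we can thus choose $m$ linearly independent zeros $s^1,\dots,s^m$ of this kind. Define
$$f^i(x)=\frac12\sum_{j=1}^ms^j_i\,(x_j+1)^2\quad(i<m),\qquad f^m(x)=\frac12\sum_{j=1}^m|s^j_m|\,(x_j-1)^2.$$

Coordinate $j$ evolves as shared Adam on the two scalar objectives $\frac12(x+1)^2$ and $\frac12(x-1)^2$, with multipliers $c_r=|s^j_{i_r}|$. The equation $\psi(s^j)=0$ says that $\tau_*=1$ in (3). By Theorem 3.1(b), this coordinate converges to $0$.

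Hence $x_t\to0$. The Jacobian $\partial_jf^i(0)=s^j_i$ is invertible, so some direction strictly decreases all objectives at $0$. $\square$

### 3.3 The case of arbitrary local methods

We now show that the appearance of a fixed weighted sum in Section 3.1 is forced. For $0<\mu<L$, let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient, and let $\mathcal F$ be the union of these classes. We describe a method only by the set $\mathcal R(F)\subset\mathbb R^d$ of its possible *outcomes* on each problem $F$.

**Assumption 3.3 (Locality).** There is $\delta\ge0$ with the following property. Let $F,\tilde F\in\mathcal F_{\mu,L}^m$ and $x\in\mathcal R(F)$. If $\tilde F(\tilde x+h)-F(x+h)$ is constant on $\|h\|\le\rho$ for some $\rho>\delta$, then $\tilde x\in\mathcal R(\tilde F)$.

Consider a method that computes its displacements from an internal state and from derivatives at its iterates. Let its outcomes be the limits of its convergent runs, over all starting points and internal states, the iteration counter included. Then Assumption 3.3 holds with $\delta=0$, because a translated tail of a run on $F$ is a run on $\tilde F$.

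For a method with a constant step size or a line search, one can instead take the centers of balls of radius $\delta$ that contain a whole run and all its queries. For a randomized method, one asks that these events have positive probability. Methods that use absolute function values, such as the $\epsilon$-constrained method, are not covered.

**Assumption 3.4 (Insensitivity to the start).** For every $F\in\mathcal F_{\mu,L}^m$, the set $\mathcal R(F)$ is nonempty and has diameter at most $\Theta$. It contains $0$ when all objectives equal $\frac L2\|x\|^2$.

Neither assumption requires the outcomes to be Pareto optimal or to depend continuously on $F$.

**Theorem 3.3 (Rigidity at a fixed condition number).** *Let $d\ge2$ and let Assumptions 3.3–3.4 hold. For every $R>0$ there is $w\in\Delta_m$ such that*
$$\|\nabla_xS(x,w)\|\le C\Big(R\sqrt{\mu/L}+L\delta+\mu\Theta\Big)$$
*for all $F\in\mathcal F_{\mu,L}^m$ and all $x\in\mathcal R(F)$ with $\max_i\|\nabla f^i(x)\|\le R$. The constant $C$ is absolute.*

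We use the following theorem of Kalton and Roberts [9]. Let $N$ be a real function on the subsets of $\{1,\dots,m\}$ with $N(\emptyset)=0$, and suppose that $|N(I\cup I')-N(I)-N(I')|\le a$ for all disjoint $I,I'$. Then there is $\tilde w\in\mathbb R^m$ with $|N(I)-\sum_{i\in I}\tilde w_i|\le45a$ for all $I$.

**Proof.** Let $Z$ be the set of all tuples $(\nabla f^i(x))_{i\le m}$ with $F\in\mathcal F_{\mu,L}^m$ and $x\in\mathcal R(F)$. For a tuple $z$, write $|z|=\max_i\|z_i\|$. Put
$$\eta=11\sqrt{\mu/L},\qquad\zeta=35L\delta+9\mu\Theta,\qquad\epsilon=\eta R+\zeta.$$
We may assume $\eta\le1/2$, since otherwise any $w$ works. The notation $X\approx Y$ means that $|X-Y|$ is at most an absolute constant times $\epsilon$.

**Part I: Placing two outcomes in one problem.** We claim that for all $z,z'\in Z$ and all unit vectors $e$,
$$\min_ie^\top(z'_i-z_i)\le\eta|z'-z|+\zeta.\tag{7}$$
Suppose not. Let $D=|z'-z|$, take $\rho>\delta$ close to $\delta$, and set $\ell=D/\sqrt{\mu L}+\rho+\Theta$. Then, for every $i$,
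$$26L\rho+\frac{2D^2}{L\ell}+9\mu\ell\ \le\ \eta D+35L\rho+9\mu\Theta\ \le\ e^\top(z_i'-z_i).$$
Apply Proposition A.1 to each objective. This produces one problem that copies the first outcome's neighborhood at $0$ and the second's at $\ell e$. By Assumption 3.3, both points are outcomes. Since $\ell>\Theta$, this contradicts Assumption 3.4.

**Part II: Approximate additivity.** For any tuple $b$, the problem $f^i(x)=\frac L2\|x\|^2+b_i^\top x$ has an outcome. We can thus choose $A(b)\in\mathbb R^d$ with $(b_i-A(b))_i\in Z$. When $b\in Z$, we choose $A(b)=0$. In particular, $A(0)=0$.

Let $v=b'-b$ and $a=A(b')-A(b)$. By (7),
$$\min_ie^\top v_i-e^\top a\le\eta(|v|+\|a\|)+\zeta.$$
Taking $e$ opposite to $a$ shows that $\|a\|\le3|v|+2\zeta$. Using both $e$ and $-e$, we obtain for $|v|\le3R$
$$\min_ie^\top v_i-12\epsilon\ \le\ e^\top\big(A(b')-A(b)\big)\ \le\ \max_ie^\top v_i+12\epsilon.\tag{8}$$
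For $s\in\mathbb R^m$, define $\phi_e(s)=e^\top A(s_1e,\dots,s_me)$. Comparing $b$ with its projection onto $e$ in (8) gives
$$e^\top A(b)\approx\phi_e(e^\top b_1,\dots,e^\top b_m)\qquad\text{for }|b|\le3R.\tag{9}$$

Fix $e$, let $e'$ be any unit vector orthogonal to it, and take $s,s'\in[-R,R]^m$. Set $b_i=s_ie$ and $b_i'=(s_i+s_i')e+s_i'e'$. All differences $b_i'-b_i$ are orthogonal to $e-e'$, so (8) gives $(e-e')^\top A(b')\approx(e-e')^\top A(b)$. By (9), this reads
$$\phi_e(s+s')-\phi_{e'}(s')\approx\phi_e(s).$$
Taking $s=0$ and substituting the result back, we find
$$\phi_{e'}(s')\approx\phi_e(s'),\qquad\phi_e(s+s')\approx\phi_e(s)+\phi_e(s').\tag{10}$$

**Part III: Construction of the weights.** Apply the Kalton–Roberts theorem to $N(I)=\phi_e(R\mathbf 1_I)$. It gives $\tilde w$ such that $\Gamma(s)=\phi_e(s)-\tilde w^\top s$ satisfies $\Gamma(R\mathbf 1_I)\approx0$ for all $I$.

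For $s\in[0,R]^m$, write $2s=R\mathbf 1_I+s'$ with $I=\{i:s_i\ge R/2\}$ and $s'\in[0,R]^m$. By (10),
$$2\Gamma(s)\approx\Gamma(2s)\approx\Gamma(s').$$
The function $\Gamma$ is bounded on this cube by (8), so taking suprema gives $\Gamma\approx0$ there. The same holds on $[-R,R]^m$, by (10) applied to $s+s^-=s^+$.

By (8), we have $\phi_e(R\mathbf 1_I)\ge-12\epsilon$ and $\phi_e(R\mathbf 1)\approx R$. Hence the negative entries of $\tilde w$ have total size $\mathcal O(\epsilon/R)$, and $\sum_i\tilde w_i=1+\mathcal O(\epsilon/R)$. Some $w\in\Delta_m$ therefore satisfies $\|w-\tilde w\|_1=\mathcal O(\epsilon/R)$, and $\phi_e(s)\approx w^\top s$ on $[-R,R]^m$.

Finally, let $z\in Z$ with $|z|\le R$. Since $A(z)=0$, relations (9) and (10) give $e^\top\sum_iw_iz_i\approx0$, and the same holds for every unit vector $e'\perp e$. Thus $\|\sum_iw_iz_i\|\approx0$. $\square$

The order $\sqrt{\mu/L}$ cannot be improved. Let $m=2$ and $P=I+\sqrt{\mu/L}\,\mathrm{diag}(1,-1,0,\dots,0)$. Alternate the exact steps $u=g$ on $f^1$ and $u=Pg$ on $f^2$, with diminishing step sizes. For $v=\nabla f^2(x+h)-\nabla f^2(x)$,
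$$v^\top h\ge\max\{\mu\|h\|^2,\|v\|^2/L\}\ge\sqrt{\mu/L}\,\|v\|\|h\|.$$
Hence the Lipschitz field $\nabla f^1+P\nabla f^2$ is $\mu$-strongly monotone. Its zero $x_*$ satisfies $\|x_{t+1}-x_*\|\le(1-\mu\alpha_t/2)\|x_t-x_*\|+\mathcal O(\alpha_t^2)$ for large $t$, so every run converges to it. The assumptions hold with $\delta=\Theta=0$, and $Z$ contains all pairs $(-Pg,g)$. For any $w\in\Delta_2$, one of the choices $g=\frac R2\mathbf e_1$ and $g=\frac R2\mathbf e_2$ has residual
$$\frac R2\Big(|w_2-w_1|+w_1\sqrt{\mu/L}\Big)\ \ge\ \frac R4\sqrt{\mu/L}.$$

**Corollary 3.2.** *Let $d\ge2$ and let Assumptions 3.3–3.4 hold with $\delta=\Theta=0$ for all $0<\mu<L$. Then there is $w\in\Delta_m$ such that the outcome on every $F\in\mathcal F^m$ is the minimizer of $S(\cdot,w)$.*

**Proof.** Apply Theorem 3.3 with $(\mu,L,R)=(k^{-2},k^2,k)$ to obtain weights $w^k$ with residual at most $C/k$. Each problem is covered for large $k$, so any limit point of $\{w^k\}$ works. $\square$

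### 3.4 The case of separate black-box solvers

Each objective now has its own solver. The state of solver $i$ is the bounded sequence of its past inputs, most recent first, and it returns $u=U_i(g_0,g_1,\dots)$. Its *response* is $J_i(g)=U_i(g,g,\dots)$. Part (a) below is a form of the fading memory property of Boyd and Chua [3].

**Assumption 3.5.** For every $i$, the following hold.

(a) **(Fading memory)** On each set of sequences with a common bound, $U_i$ is continuous with respect to termwise convergence.

(b) **(Monotone response)** $J_i(0)=0$, and $(J_i(g)-J_i(g'))^\top(g-g')>0$ for $g\ne g'$.

Examples include momentum, positive definite preconditioning, the power steps $J(g)=\mathrm{sign}(g)|g|^q$ with $q>0$, and smooth clipping $J(g)=g/(1+\|g\|)$. A private copy of Adam with fixed $\varepsilon>0$ also qualifies, with $J(g)=g/(|g|+\varepsilon)$ componentwise.

We use exact gradients and fix diminishing step sizes. A *run* may start from any point, any states, and any iteration index $t_0$. It *converges* if all its points $y_{r,t}$ tend to a common limit. The solvers are *compatible* for an order if, on every $F\in\mathcal F^m$, some run converges and all convergent runs have the same limit. This expresses the requirement that the order alone selects the solution.

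**Theorem 3.4 (The solvers that can be alternated).** *Let $d\ge2$ and let Assumption 3.5 hold.*

*(a) Two solvers are compatible for every order if and only if there are $q,\theta>0$ such that*
$$J_1(\tau g)=\tau^qJ_1(g),\qquad J_2(g)=-\theta J_1(-g)\qquad\text{for all }g\text{ and all }\tau>0.$$
*In this case, let $w\propto\big(n_1^{1/q},(\theta n_2)^{1/q}\big)$.*

*(b) For $m\ge3$ and any given order, the solvers are compatible if and only if $J_i(g)=\theta_iPg$ for one matrix $P$ and constants $\theta_i>0$. In this case, let $w\propto(\theta_in_i)_i$.*

*In both cases the limit is the minimizer of $S(\cdot,w)$. It is reached from any starting point and states if $t_0$ is large enough.*

**Proof.** We derive an equation for the responses, solve it, and then prove convergence.

**Part I: An equation for the responses.** Let $W(x)=\sum_in_iJ_i(\nabla f^i(x))$. If a run converges to $x$, fading memory gives $x_{t+1}-x_t=-\alpha_t(W(x)+o(1))$. Since $\sum_t\alpha_t=\infty$, we have $W(x)=0$.

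Suppose that the solvers are compatible for an order. Their limits satisfy Assumptions 3.3–3.4 with $\delta=\Theta=0$. (For objectives equal to $\frac L2\|x\|^2$, the run from $0$ with zero states stays at $0$.) Let $w$ be given by Corollary 3.2. If $\sum_iw_ig_i=0$, the limit for $f^i(x)=\frac12\|x\|^2+g_i^\top x$ is $0$. Therefore
$$\sum_iw_ig_i=0\quad\Longrightarrow\quad\sum_in_iJ_i(g_i)=0.\tag{11}$$
Every $w_i$ is positive, since otherwise (11) would give $J_i\equiv0$.

**Part II: Necessity.** Let $m\ge3$ and $K_i(v)=n_iJ_i(v/w_i)$. By (11), $\sum_iK_i(v_i)=0$ whenever $\sum_iv_i=0$. With two nonzero arguments, this gives $K_i(v)=-K_j(-v)$ for $i\ne j$. Since a third index is available, all the $K_i$ equal one odd map. With three nonzero arguments, we see that this map is additive. It is continuous, hence given by a matrix $P$, and $J_i(g)=(w_i/n_i)Pg$.

Let $m=2$. For each positive rational $\nu=n_1/n_2$, implication (11) gives $a_\nu>0$ with $\nu J_1(g)=-J_2(-a_\nu g)$ for all $g$. The case $\nu=1$ shows that $J_2(g)=-J_1(-g/a_1)$. Consequently,
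$$\nu J_1(g)=J_1(k_\nu g),\qquad k_\nu=a_\nu/a_1.$$
For $g\ne0$, the function $\tau\mapsto g^\top J_1(\tau g)$ is positive and strictly increasing on $(0,\infty)$. Hence $k_\nu$ is uniquely determined, is strictly increasing in $\nu$, and satisfies $k_{\nu\nu'}=k_\nu k_{\nu'}$. It follows that $k_\nu=\nu^{1/q}$ for some $q>0$. Continuity gives the homogeneity of $J_1$, and we take $\theta=a_1^{-q}$.

**Part III: Sufficiency.** Write $S=S(\cdot,w)$. In case (b), $W$ is a positive multiple of $P\nabla S$. In case (a),
$$W=J_1(v)-J_1(v'),\qquad v=n_1^{1/q}\nabla f^1,\qquad v'=-(\theta n_2)^{1/q}\nabla f^2,$$
and $v-v'$ is a positive multiple of $\nabla S$. In both cases, monotonicity gives $\nabla S^\top W>0$ wherever $\nabla S\ne0$. By Part I, the only possible limit is the minimizer of $S$.

We finish with the usual Lyapunov argument of stochastic approximation [2]. Let $D=S-\min S$, let $D_0$ be its value at the starting point, and let $X=\{D\le D_0+2\}$. While the run stays in the compact set $X$, the states have a common bound. They thus lie in a set that is compact for termwise convergence, on which each $U_i$ is bounded and uniformly continuous. In particular, $D$ changes by $\mathcal O(\alpha_t)$ during iteration $t$. Moreover, $\sum_ru_{r,t}$ is as close to $W(x_t)$ as desired once sufficiently many consecutive step sizes have been sufficiently small.

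The function $\nabla S^\top W$ is bounded away from zero on $X\cap\{D\ge a\}$ for each $a\in(0,1]$. There are therefore $N$ and $\alpha_*,c>0$ such that
$$D(x_{t+1})\le D(x_t)-c\,\alpha_t$$
whenever $D(x_t)\ge a$, $t\ge t_0+N$, and $\alpha_{t-N},\dots,\alpha_t\le\alpha_*$.

Take first $a=1$ and $t_0$ large. The first $N$ iterations then increase $D$ by at most $1/4$, and induction shows that $D\le D_0+3/2$ along the whole run. So the run stays in $X$. Applying the same inequality with an arbitrary $a$, and using $\sum_t\alpha_t=\infty$, gives $\limsup_tD(x_t)\le a$. Hence the run converges to the minimizer. $\square$

Power steps with $q\ne1$ can thus be alternated on two objectives but not on three. Two preconditioners must be proportional. Smooth clipping and private copies of Adam are incompatible for some order already with two objectives, because their responses are bounded and hence not homogeneous of positive degree.

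## 4 An example to illustrate the weights induced by the effort

Let $\beta_1=0$ and $\beta_2=1/2$. For the order $(1,1,2)$, equation (3) becomes
$$\frac1{\sqrt{5+2\tau^2}}+\frac1{\sqrt{6+\tau^2}}=\frac{\tau}{\sqrt{3+4\tau^2}}.$$
Its root lies between $2.88$ and $2.89$, so the effort $2/3$ induces a weight $\lambda_*$ of about $0.74$.

Now take $f^1(x)=-x$ and $f^2(x)=cx$ with $2<c<\tau_*$. Adam moves to the right, although $2f^1+f^2$ increases in that direction. This is the mechanism of the counterexample in [15]. In the present terms, the method is descending a different weighted sum.

For three objectives and the order $(1,2,3)$, the equation $\psi(1,-\tau,0)=0$ becomes
$$\frac1{\sqrt{4+\tau^2}}=\frac\tau{\sqrt{2+4\tau^2}},$$
so $\tau=2^{1/4}$. By cyclic symmetry, $(0,1,-\tau)$ and $(-\tau,0,1)$ are zeros of $\psi$ as well. Weights consistent with these three zeros would have to satisfy
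$$w_1=2^{1/4}w_2,\qquad w_2=2^{1/4}w_3,\qquad w_3=2^{1/4}w_1.$$
Each objective is favored over the next one in a cycle, which no weighted sum can represent.

## 5 Conclusions

For two objectives, scalarization by optimization effort extends well beyond gradient steps. It holds for shared Adam and for matched homogeneous solvers, with weights that can be computed before seeing the problem. For three or more objectives, shared Adam can converge to a dominated point under any order, and separate monotone solvers must have proportional linear responses. More generally, a local method that uses no absolute function values or positions, and is insensitive to its start, behaves like a weighted-sum method up to a sharp error of order $\kappa^{-1/2}$.

Our results concern smooth unconstrained problems. Exact convergence of Adam was proved for vanishing gradient errors and damping; persistent ones contribute the term $\sigma$ in Theorem 3.1(a). The constant in Theorem 3.3 was not optimized. Random orders, constraints, and solvers that use absolute function values remain to be studied.

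## A Proposition on joining two convex functions

We use the interpolation theorem of Taylor, Hendrickx, and Glineur [17] in a symmetric form. Finitely many triples $(y,g,f)$ are the points, gradients, and values of a function in $\mathcal F_{\mu,L}$ if and only if every two of them satisfy
$$|Q|\le\frac{(L+\mu)p^\top k-\|p\|^2-\mu L\|k\|^2}{2(L-\mu)},\tag{12}$$
where $k=y'-y$, $p=g'-g$, and $Q=f'-f-\frac12(g+g')^\top k$.

**Proposition A.1.** *Let $f,\hat f\in\mathcal F_{\mu,L}$ and $v=\nabla\hat f(\hat x)-\nabla f(x)$. Let $e$ be a unit vector, and let $D,\rho,\ell>0$ satisfy $\|v\|\le D\le L\ell$ and*
$$e^\top v\ge26L\rho+\frac{2D^2}{L\ell}+9\mu\ell.$$
*Then there is $\tilde f\in\mathcal F_{\mu,L}$ such that $\tilde f(h)-f(x+h)$ and $\tilde f(\ell e+h)-\hat f(\hat x+h)$ are each constant on $\|h\|\le\rho$.*

**Proof.** The hypotheses imply $26\rho\le\ell$, so the balls of radius $\rho$ about $0$ and $\ell e$ are disjoint. Prescribe on them the translated values and gradients of $f$ and $\hat f$, adding a constant to $\hat f$ so that $Q=0$ for the two centers. Condition (12) holds for any two points in the same ball.

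Consider $y=h$ and $y'=\ell e+h'$ with $\|h\|,\|h'\|\le\rho$. Then $\|k-\ell e\|\le2\rho$, $\|k\|\le3\ell$, and $\|p-v\|\le2L\rho$. Expanding at the two centers gives
$$|Q|\le\tfrac12|v^\top(h+h')|+L\rho^2+L\rho\|k\|\le5L\rho\ell.$$
Moreover,
$$p^\top k\ge\ell\,e^\top v-8L\rho\ell,\qquad\frac{\|p\|^2}{L}\le\frac{2D^2}L+8L\rho\ell,\qquad\mu\|k\|^2\le9\mu\ell^2.$$
The hypothesis therefore gives $p^\top k\ge2|Q|+\|p\|^2/L+\mu\|k\|^2$, which implies (12).

Interpolate the first $N$ points of a sequence dense in the two balls. The interpolants have $L$-Lipschitz gradients and share their value and gradient at the first point. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly, together with its gradients, to a function in $\mathcal F_{\mu,L}$. This function takes the prescribed values on both balls. $\square$
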